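# Random Access Does Not Close the Gap: An $\Omega(d\log d/\log\log d)$ Lower Bound for Eigenvector Approximation with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a lower bound on the number of times that an algorithm for rank-one principal component analysis (PCA) must look at its data. The input is a matrix $X\in\mathbb R^{d\times d}$ whose rows are the data points. The algorithm may read rows in any adaptively chosen order, revisit them freely, and perform arbitrary computation. Its only restriction is that it keeps at most $d^{2-\delta}$ bits between reads. We show that finding a unit vector which attains any fixed fraction of the top eigenvalue of $X^\top X$ takes $\Omega(d\log d/\log\log d)$ reads, even when that eigenvalue exceeds all others by an arbitrarily large constant factor. The power method uses $O(d\log d)$ reads, while least squares can be solved to fixed accuracy with $O(d)$. The gap between strict-saddle and convex problems, which Simchowitz, El Alaoui and Recht established for matrix-vector queries, therefore persists for all algorithms with subquadratic memory. The proof bounds the growth of information about a planted spike by combining a cavity identity with a random matrix estimate that holds for all access patterns at once.

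## 1 Introduction

Simchowitz, El Alaoui and Recht [SER17] identified a basic difference between convex optimization and benign non-convex optimization. A smooth convex problem can be solved to fixed accuracy with a number of gradients that does not depend on the dimension. Approximating the top eigenvector of $M\in\mathbb R^{d\times d}$ takes $\Omega(\log d)$ products $Mv$, however large a constant the eigengap is.

In PCA, however, one is given data points $x_i$ with $M=\sum_i x_ix_i^\top$, and many popular algorithms work with one point at a time. Examples are Oja's method [JJK+16] and variance-reduced methods [Sha15, GHJ+16]. A matrix-vector lower bound does not apply to them. Counting accesses to individual points does not repair this, since a single pass reveals the whole input. What keeps such algorithms from stopping after that pass is that they do not store what they have seen. This suggests the following question.

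> Must every algorithm for PCA that cannot store its input make a number of passes' worth of reads that grows with the dimension?

We show that it must. For $d$ points in $\mathbb R^d$, an algorithm with $d^{2-\delta}$ bits of memory needs $\Omega(d\log d/\log\log d)$ reads (Theorem 2.1). We make no assumption about what the memory contains, how it is updated, or how the next point is chosen. To our knowledge, no bound superlinear in $d$ was known in this model for constant eigengap and constant accuracy. The hard inputs come from the standard spiked Gaussian model.

The result has two limitations. It is a factor $\log\log d$ short of the upper bound, and it counts reads of whole data points rather than of single entries.

### 1.1 Proof Techniques

As in [SER17], we reduce to estimating a planted spike and show that information about it grows at most geometrically. Here $X=\lambda u\theta^\top+\text{noise}$. The difficulty is to find a notion of information that can be tracked. If the rows are read in a fixed order, then different stretches of the data remain independent given the spike and the memory states. Random access destroys this independence.

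We cut the computation into short blocks and group the rows by the set of blocks that read them. This device comes from lower bounds for branching programs [BRS93, Ajt05, BSSV03]. We then measure how well each coordinate $u_i$ can be estimated from the memory states and the few rows that share a block with row $i$. The argument has three steps.

1. An identity in the spirit of the cavity method [MM09] expresses this estimate through the distant rows, which share no block with row $i$.
2. The memory bound lets us replace the coordinate $u_j$ of each distant row by its own local estimate. This step adapts ideas from cell sampling [PTW10] and the pinning lemma [Mon08].
3. The local estimates are then related by a random matrix that depends on the access pattern. We show that, for all patterns simultaneously, this matrix has bounded norm and its small submatrices are contractions.

The norm bound limits the growth of information. The contraction property handles adaptivity, under which even the decision not to read a row can reveal something about it.

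### 1.2 Related Work

**Query Lower Bounds.** The bound of [SER17] was extended to small eigengaps in [SER18], and related bounds appear in [BHSW20, BN23]. The closest result to ours is due to Kacham and Woodruff [KW23], who show that recovering a spike takes $\Omega(\log d/\log\log d)$ rounds of $d^{2-\delta}$ linear measurements. At finite precision, such a round can be carried out in one pass over the rows. Our model also permits nonlinear summaries and computations that are not organized into passes.

**Streaming PCA.** Price and Xun [PX24] prove memory lower bounds for one pass over adversarial data. Dey [Dey26] locates a transition at order $d\log d$ samples for Oja's method. Dudeja and Hsu [DH24] and Garg et al. [GHPS26] prove multi-pass lower bounds for planted problems. In all of these works the algorithm does not choose the order of the data.

**Time-Space Tradeoffs.** The method of Borodin and Cook [BC82] gives strong tradeoffs for linear algebra [Abr91], but it yields nothing when the output fits in memory, as an eigenvector does. The embedded rectangle method [Ajt05, BSSV03] handles short outputs by fixing almost all of the input. On spiked data, the fixed rows would already determine the answer. Memory-query tradeoffs for convex optimization [MSSV22, MNS26] do allow adaptive access, but they concern nonsmooth objectives at accuracies that shrink with the dimension.

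## 2 Statement of Main Results

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For $N\subseteq[d]$, the matrix $X_N$ consists of the rows indexed by $N$, and $P_N$ is the coordinate projection. Vectors indexed by $N$ are padded with zeros when convenient.

**Definition 2.1 (Eigenratio).** For $\gamma\in(0,1)$, let $\mathcal M_\gamma$ be the set of nonzero positive semidefinite matrices whose second largest eigenvalue is at most $\gamma$ times the largest.

**Definition 2.2 (Random-Access Model).** An *$(S,T)$-algorithm* has a state in $\{0,1\}^S$. In each of $T$ steps, it chooses an index $i$ as a function of its state, is shown the row $x_i$ of $X$, and replaces its state by a function of the state and $x_i$. It then outputs a unit vector $\widehat v$ as a function of the final state. These functions are arbitrary measurable maps. They may depend on the step number and on a random seed of unlimited length, which is not charged to the memory.

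**Example 2.1.** At finite precision, the model contains the power method and block Krylov methods with $d^{1-\Omega(1)}$ stored vectors. It also contains stochastic and variance-reduced methods under any rule for sampling, reshuffling or greedy selection, combined with sketches or preconditioners of subquadratic size.

**Theorem 2.1 (Main Theorem).** *For every $\gamma\in(0,1)$ there is a constant $c_\gamma>0$ with the following property. For every $\delta\in(0,1)$ and $d\ge d_0(\gamma,\delta)$, there is a distribution over $X\in\mathbb R^{d\times d}$, with $M=X^\top X\in\mathcal M_\gamma$ almost surely, such that every $(S,T)$-algorithm with*
$$S\le d^{2-\delta},\qquad T\le c_\gamma\,\delta\,\frac{d\log d}{\log\log d}$$
*satisfies*
$$\mathbb P\big[\widehat v^\top M\widehat v>\gamma\|M\|\big]\le d^{-\delta/20}.$$

**Corollary 2.2.** *Fix $\gamma,\delta,\epsilon\in(0,1)$. Suppose that an algorithm with $d^{2-\delta}$ bits of memory achieves $\widehat v^\top M\widehat v\ge\epsilon\|M\|$ with probability $\Omega(1)$ whenever $M\in\mathcal M_\gamma$. Then it makes $\Omega(d\log d/\log\log d)$ reads.*

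The corollary is the theorem applied with $\min\{\gamma,\epsilon/2\}$ in place of $\gamma$.

For comparison, consider inputs with $O(\log d)$-bit entries. The power method tolerates rounding [HP14] and solves the problem with $O(d\log d)$ reads and $O(d\log d)$ bits. With $O(d^2\log d)$ bits, $d$ reads suffice, so the exponent $2$ cannot be raised. On the convex side, gradient descent minimizes $\|Xw-y\|^2$ to within $\epsilon\|M\|\|w^*\|^2$, where $w^*$ is a minimizer, using $O(d/\epsilon)$ reads and a constant number of stored vectors.

## 3 Reduction to Estimation

**Definition 3.1 (Spiked Model).** Fix $\lambda>0$. Let $u,\theta\in\mathbb R^d$ and $W,W'\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,1/d)$ entries, and set
$$Z=\lambda u\theta^\top+W,\qquad X=Z+W'.$$

The algorithm sees only $X$. Splitting the noise in two is a device of the analysis. We write $w_j$ and $w_j'$ for the rows of $W$ and $W'$.

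**Proposition 3.1 (Main Estimation Result).** *There are $c_0,C>0$, depending only on $\lambda$, such that the following holds for $\delta\in(0,1)$ and $d\ge d_0(\lambda,\delta)$. Every $(S,T)$-algorithm with $S\le d^{2-\delta}$ and $T\le c_0\delta\,d\log d/\log\log d$ satisfies*
$$\mathbb E|\langle\widehat v,\theta\rangle|\le Cd^{-\delta/18}.$$

We use the Hanson-Wright inequality and three standard facts about an array $G$ of independent $\mathcal N(0,1/d)$ variables [BLM13, Ver18].

- **(G1)** If $G$ is an $n\times n'$ matrix, then $\|G\|\le\sqrt{n/d}+\sqrt{n'/d}+r$ with probability at least $1-e^{-dr^2/2}$.
- **(G2)** If $\mathbb P[G\in\Omega]\ge1/2$, then $G$ is within Euclidean distance $r$ of $\Omega$ with probability at least $1-e^{-dr^2/2}$.
- **(G3)** If $\mathbb P[G\in\Omega]=q>0$, then $\|\mathbb E[G\mid G\in\Omega]\|_F^2\le(2/d)\log(1/q)$.

*Proof of Theorem 2.1.* Take $\lambda=12/\sqrt\gamma$, and condition the spiked model on the event
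$$\|W+W'\|\le2.9,\qquad \|u\|\le2,\qquad \|u\|\|\theta\|\ge1/2.$$
This event has probability $1-o(1)$, since $2\sqrt2<2.9$. On it, $\|X\|\ge3/\sqrt\gamma$ and the second singular value of $X$ is at most $2.9$, so $M\in\mathcal M_\gamma$. If $\widehat v^\top M\widehat v>\gamma\|M\|$, then
$$3<\|X\widehat v\|\le2\lambda|\langle\widehat v,\theta\rangle|+2.9.$$
By Proposition 3.1 and Markov's inequality, this has probability $O(d^{-\delta/18})$. ∎

### 3.1 Computing the Conditional Laws

By conditioning on the seed, we may assume that the algorithm is deterministic. Throughout, $d$ is large and $\ell=\log d$. The constants $C,c$ depend only on $\lambda$, and $\widetilde O$ hides such constants and fixed powers of $\ell$.

Proposition 4.3 below, which does not involve the algorithm, supplies constants $C_1\ge1$ and $\beta_0\in(0,1/4)$. Set
$$\varepsilon=\frac1{32C_1^2},\qquad \beta=\frac{\varepsilon\beta_0}2,\qquad b=\Big\lfloor\frac d{\ell^{13}}\Big\rfloor,\qquad h=\Big\lceil\frac{T+d}{\beta_0d}\Big\rceil,\qquad c_0=\frac{\beta_0}{1000}.$$

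**Blocks and epochs.** Prepend a dummy pass that reads every row once without changing the state, and call it epoch $0$. Cut this pass, and then the real computation, into *blocks* of $b$ consecutive reads. Group the real blocks into *epochs* $1,\dots,t_*$ of $\lfloor\beta d/b\rfloor$ blocks each. Final blocks and the final epoch may be shorter. There are $m\le\ell^{14}$ blocks in all, $h\le\ell$, and $t_*=O(\ell/\log\ell)$.

Let $B_a$ be the set of rows read in block $a$. The *transcript* $\Pi_t$ lists, for each block $a$ in epochs $0,\dots,t$, the set $B_a$ and the state at the end of the block. It takes at most $2^{m(S+d)}$ values, and $\Pi_0$ is deterministic.

**Signatures.** The *signature* of a row at time $t$ is the set of blocks in epochs $0,\dots,t$ that read it, truncated to the first $h$ such blocks. The number $L$ of possible signatures satisfies
$$L\le m^h\le d^{\delta/50}.\tag{1}$$
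This is where the factor $\log\log d$ is lost.

A signature is *saturated* if it has $h$ elements. Let $H_t$ be the set of rows with saturated signatures, so that $|H_t|\le(T+d)/h\le\beta_0d$. For each signature $\sigma$ that is possible at time $t$, let the *class* $R_t(\sigma)$ be the set of rows with that signature, and define
$$B(\sigma)=\bigcup_{a\in\sigma}B_a,\qquad N_t(\sigma)=H_t\cup B(\sigma),\qquad V_t(\sigma)=\big(\Pi_t,\ Z_{B(\sigma)},\ W'_{B(\sigma)}\big).$$
We call $V_t(\sigma)$ the *view* of $\sigma$. The classes partition $[d]$. Moreover $R_t(\sigma)\subseteq B(\sigma)$, $|B(\sigma)|\le d/\ell^{12}$, and
$$[d]\setminus N_t(\sigma)=\bigcup\big\{R_t(\sigma'):\ \sigma'\text{ unsaturated},\ \sigma'\cap\sigma=\emptyset\big\}.\tag{2}$$

**Lemma 3.2 (Conditional Laws).** *Let $\sigma$ be unsaturated. Let $J$ be a random tuple of elements of $R_t(\sigma)$ that is independent of $(u,\theta,W,W')$ given $\Pi_t$, and let $A$ be its set of entries. The law of $W'_A$ given*
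$$\mathcal H=(\Pi_t,J,u,\theta,Z,W'_{A^c})$$
*depends only on $A$, $Z_{B(\sigma)}$, $W'_{B(\sigma)\setminus A}$, and the transcript up to the last block of $\sigma$. Its mean $\Phi$ satisfies $\mathbb E\|\Phi\|_F^2\le2m(S+d)/d$.*

*Proof.* Fix a value $\pi$ of the transcript. Let $\mathcal C_a$ be the event that block $a$, started in the state prescribed by $\pi$, reads exactly the prescribed set $B_a$ and ends in the prescribed state. This event depends only on $X_{B_a}$, and $\{\Pi_t=\pi\}=\bigcap_a\mathcal C_a$. Since $\sigma$ is unsaturated, only blocks in $\sigma$ meet $A$. The conditional law of $W'_A$ is therefore its Gaussian law restricted to $\bigcap_{a\in\sigma}\mathcal C_a$, which proves the first claim.

For fixed $\pi$ and $A$, let $q_{\pi,A}=\mathbb P[\Pi_t=\pi\mid u,\theta,Z,W'_{A^c}]$. By (G3) and the concavity of $q\log(1/q)$,
$$\mathbb E\|\Phi\|_F^2\le\frac2d\sum_{\pi,A}\mathbb P[A\mid\pi]\,\mathbb E\Big[q_{\pi,A}\log\frac1{q_{\pi,A}}\Big]\le\frac2d\sum_\pi\mathbb P[\pi]\log\frac1{\mathbb P[\pi]}.$$
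The last sum is the entropy of $\Pi_t$, which is at most $m(S+d)$. ∎

## 4 A Lower Bound on Estimation

### 4.1 Local Estimators

Let $k=\lceil d^{1-\delta/3}\rceil$. Define $\bar u$ by clipping each coordinate of $u$ to $[-\ell/\sqrt d,\ell/\sqrt d]$ and rounding it toward zero to a multiple of $d^{-2}$. Then $\|\bar u\|\le\ell$ and $\mathbb E\|u-\bar u\|^2\le d^{-2}$.

**Definition 4.1 (Local Estimator).** A *local estimator at time $t$* is a random vector
$$y=\sum_\sigma y^\sigma,\qquad y^\sigma=Y_\sigma(V_t(\sigma),\alpha_\sigma).$$
The *advice* $\alpha_\sigma$ is an arbitrary random variable with at most $d^{5k}$ values. The function $Y_\sigma$ always returns a vector of norm at most $\ell$ supported on $R_t(\sigma)$.

The estimator is *sparse* if there are $\Pi_t$-measurable numbers $n_\sigma$, with $\sum_\sigma n_\sigma\le\beta_0d$, such that $y^\sigma$ almost surely has at most $n_\sigma$ nonzero entries.

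We measure progress by
$$\kappa_t=\sup_y\ \mathbb E\big[2\langle y,\bar u\rangle-\|y\|^2\big]\in[0,\ell^2],$$
where $y$ ranges over local estimators at time $t$. Let $\kappa_t^{\rm sp}$ be the same supremum over sparse estimators. Note that
$$\mathbb E\langle y,\bar u\rangle=\mathbb E\|y\|^2\quad\Longrightarrow\quad\mathbb E\|y\|^2\le\kappa_t,\tag{3}$$
and likewise with $\kappa_t^{\rm sp}$ if $y$ is sparse.

We may redraw each $\alpha_\sigma$ from its conditional law given $(V_t(\sigma),u)$, using fresh randomness. This preserves $\mathbb E\langle y,\bar u\rangle$, $\mathbb E\|y\|^2$ and sparsity. In bounding either supremum, we may thus assume that $y$ is in *standard form*: each $\alpha_\sigma$ is a function of $V_t(\sigma)$, $u$ and independent randomness.

### 4.2 The Transfer Inequality

Set
$$\mu=\frac{\lambda^2}{1+\lambda^2},\qquad s_0=\frac{1-\mu}4,\qquad Q_N(s)=\big((1+s)I-\mu Z_NZ_N^\top\big)^{-1}.$$
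If $\|Z_N\|^2\le1+s_0$, then $\|Q_N(s)\|\le1/s_0$ for all complex $|s|\le2s_0$.

Let $y$ be a local estimator in standard form. For $N=N_t(\sigma)$, let $s_\sigma$ be $\lambda^2\|u_N\|^2$ rounded down to a multiple of $1/d$, and define
$$p_\sigma=\mu Z_N^\top Q_N(s_\sigma)\,y^\sigma\qquad\text{if }\ \|Z_N\|^2\le1+s_0\ \text{ and }\ \lambda^2\|u_N\|^2\le s_0.\tag{4}$$
Otherwise set $p_\sigma=0$. Always $\|p_\sigma\|\le C\ell$. The first lemma, proved in Appendix A, traces the correlation of $y^\sigma$ with the spike to the rows outside $N$.

**Lemma 4.1 (Cavity Identity).** *For every $\sigma$,*
$$\mathbb E\langle y^\sigma,\bar u\rangle=\mathbb E\sum_{j\notin N_t(\sigma)}\bar u_j\langle w_j',p_\sigma\rangle+\widetilde O(d^{-\delta/6}).$$

We next replace $\bar u$ on the right by a vector $f$ of local estimates. For $t=0$ take $f=0$. For $t\ge1$, set $f=0$ on $H_t$ and define it on each unsaturated class $R=R_t(\sigma)$ as follows.

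Let $n=|R|$. If $n\ge1$, draw $j_1,\dots,j_k$ uniformly from $R$ with replacement, and draw $\rho$ uniformly from $[k]$. Put
$$\alpha^*_\sigma=\big(n,\ \rho,\ (j_r)_{r\ne\rho},\ (\bar u_{j_r})_{r<\rho}\big),$$
with $\alpha^*_\sigma=0$ if $n=0$. This variable takes at most $d^{5k}$ values.

Call $\sigma$ *active* if it contains a block of epoch $t$, and *idle* otherwise. Let
$$\mathcal G_\sigma=\begin{cases}(V_t(\sigma),\alpha^*_\sigma)&\sigma\text{ active},\\ (V_{t-1}(\sigma),\alpha^*_\sigma)&\sigma\text{ idle},\end{cases}\qquad F^\sigma_j=\frac{\mathbb E[\bar u_j\mathbf 1\{j\in R\}\mid\mathcal G_\sigma]}{\mathbb P[j\in R\mid\mathcal G_\sigma]},$$
where $0/0=0$. Finally, set $f_j=F_j^\sigma$ for $j\in R$. Note that $|f_j|\le\ell/\sqrt d$.

The next lemma, proved in Appendix B, is where the memory bound enters.

**Lemma 4.2 (Decoupling).** *Let $\sigma$ be unsaturated. Let $p$ be a function of $\Pi_t$, $u$, $Z$, the rows of $W'$ outside $R_t(\sigma)$, and independent randomness, with $\|p\|\le C\ell$. Then*
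$$\mathbb E\sum_{j\in R_t(\sigma)}(\bar u_j-f_j)\langle w_j',p\rangle=\widetilde O(d^{-\delta/6}).$$

The two lemmas produce a bilinear form in $y$ and $f$. Its matrix depends on the signatures, which the algorithm chooses after looking at the data, so we need a bound that is uniform over them.

Fix a family of at most $d$ nonempty sets. A *pattern* consists of a set $H\subseteq[d]$ with $|H|\le\beta_0d$ and members $\sigma(1),\dots,\sigma(d)$ of the family, such that each $\sigma(i)$ meets $\sigma(j)$ for at most $d/\ell^{12}$ indices $j$. Put
$$K_i=\{j\notin H:\sigma(j)\cap\sigma(i)\ne\emptyset\},\qquad N_i=H\cup K_i,$$
so that $i\in N_i$. Given *shifts* $s(1),\dots,s(d)$, the *transfer matrix* is
$$\mathcal T_{ij}=\mu\,e_i^\top Q_{N_i}(s(i))\,Z_{N_i}w_j'\cdot\mathbf 1\{j\notin N_i\}.$$

**Proposition 4.3 (Uniform Bound on the Transfer Matrix).** *There are $C_1\ge1$ and $\beta_0\in(0,1/4)$, depending only on $\lambda$, and an event $\mathsf G$ of probability at least $1-e^{-cd}$ on which the following hold.*

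1. *For all $|N|\le2\beta_0d$, we have $\|Z_N\|^2\le1+s_0$ and $\lambda^2\|u_N\|^2\le s_0$.*
2. *For every pattern and all shifts in $[0,s_0]$, we have $\|\mathcal T\|\le C_1$, and every submatrix of $\mathcal T$ with at most $\beta_0d$ rows and at most $\beta_0d$ columns has norm at most $1/2$.*

The proof is in Appendix C.

The signatures at time $t$, together with $H_t$, form a pattern in which $N_i=N_t(\sigma(i))$. Use the shifts $s(i)=s_{\sigma(i)}$. Sum Lemma 4.1 over $\sigma$, split each sum by (2), and apply Lemma 4.2 to each class $R_t(\sigma')$ with $p=p_\sigma$. This is allowed because $R_t(\sigma')$ is disjoint from $B(\sigma)$. There are $O(L^2)$ error terms. The complement of $\mathsf G$ contributes a negligible amount, since all terms have polynomially bounded second moments. By (1), every local estimator in standard form satisfies
$$\mathbb E\langle y,\bar u\rangle\le\mathbb E\big[y^\top\mathcal Tf\cdot\mathbf 1_{\mathsf G}\big]+d^{-\delta/8}.\tag{5}$$

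### 4.3 The Recursion

One would like to say that on idle classes $f$ uses only old information, and so is controlled by $\kappa_{t-1}$. This is not quite true. The estimate $f_j$ is conditioned on row $j$ having gone unread during epoch $t$, and an adaptive algorithm may base that decision on new information. We therefore treat separately the rows that were likely to be read. There are few of them, so the contraction in Proposition 4.3 applies.

**Theorem 4.4.** *We have $\kappa_0\le2d^{-\delta/8}$, and $\kappa_t\le C(\kappa_{t-1}+d^{-\delta/8})$ for $1\le t\le t_*$.*

*Proof.* The first claim is (5) with $f=0$. Let $t\ge1$. At most $\beta d$ rows change signature during epoch $t$.

For an idle unsaturated $\sigma$, we have $R_t(\sigma)\subseteq R_{t-1}(\sigma)$. For $j\in R_{t-1}(\sigma)$, put
$$q_j=\mathbb P[j\notin R_t(\sigma)\mid\mathcal G_\sigma].$$
The advice contains $|R_t(\sigma)|$, so these probabilities sum to $|R_{t-1}(\sigma)|-|R_t(\sigma)|$. Hence at most $(|R_{t-1}(\sigma)|-|R_t(\sigma)|)/\varepsilon$ of them exceed $\varepsilon$.

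Write $f=f'+f''$, where $f'$ keeps the coordinates in active classes and those in idle classes with $q_j>\varepsilon$. Since $\beta+\beta/\varepsilon\le\beta_0$, the vector $f'$ is a sparse local estimator at time $t$. The definition of $F_j^\sigma$ gives $\mathbb E\langle f',\bar u\rangle=\mathbb E\|f'\|^2$. By (3),
$$\mathbb E\|f'\|^2\le\kappa_t^{\rm sp}.\tag{6}$$

To bound $f''$, define for each idle unsaturated $\sigma$
$$o_j^\sigma=\mathbf 1\{j\in R_{t-1}(\sigma)\}\,\mathbb E[\bar u_j\mid\mathcal G_\sigma],$$
$$g_j^\sigma=\mathbf 1\{j\in R_{t-1}(\sigma)\setminus R_t(\sigma)\}\,\mathbb E[\bar u_j\mid V_t(\sigma),\alpha_\sigma^*].$$
The sum $o=\sum_\sigma o^\sigma$ is a local estimator at time $t-1$. The sum $g=\sum_\sigma g^\sigma$ is a sparse local estimator at time $t$. Indeed, it is supported on rows whose signature changed, and the new signature of such a row contains and determines the old one. Both sums satisfy the hypothesis of (3).

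For $j\in R_{t-1}(\sigma)$, the tower property and the Cauchy-Schwarz inequality give
$$(1-q_j)F_j^\sigma=o_j^\sigma-\mathbb E[g_j^\sigma\mid\mathcal G_\sigma],\qquad \mathbb E[g_j^\sigma\mid\mathcal G_\sigma]^2\le q_j\,\mathbb E[(g_j^\sigma)^2\mid\mathcal G_\sigma].$$
When $q_j\le\varepsilon$, it follows that
$$(1-q_j)(F_j^\sigma)^2\le4(o_j^\sigma)^2+4\varepsilon\,\mathbb E[(g_j^\sigma)^2\mid\mathcal G_\sigma].$$
Summing over $j$ and $\sigma$ and taking expectations,
$$\mathbb E\|f''\|^2\le4\kappa_{t-1}+4\varepsilon\kappa_t^{\rm sp}.\tag{7}$$

Now let $y$ be sparse. On $\mathsf G$ we have $y^\top\mathcal Tf\le\|y\|\,(\tfrac12\|f'\|+C_1\|f''\|)$. By (5), (6) and (7),
$$\kappa_t^{\rm sp}\le\mathbb E\big(\tfrac12\|f'\|+C_1\|f''\|\big)^2+2d^{-\delta/8}\le\big(\tfrac12+8C_1^2\varepsilon\big)\kappa_t^{\rm sp}+8C_1^2\kappa_{t-1}+2d^{-\delta/8}.$$
The coefficient of $\kappa_t^{\rm sp}$ on the right is $3/4$, so $\kappa_t^{\rm sp}\le32C_1^2\kappa_{t-1}+8d^{-\delta/8}$.

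For general $y$, (5) gives $\kappa_t\le C_1^2\,\mathbb E\|f\|^2+2d^{-\delta/8}$. Substituting (6), (7) and the bound on $\kappa_t^{\rm sp}$ completes the proof. ∎

*Proof of Proposition 3.1.* Since $t_*=o(\log d)$, Theorem 4.4 gives $\kappa_{t_*}\le d^{-\delta/9}$.

Let $\alpha=\operatorname{sign}\langle\widehat v,\theta\rangle$. Let $y^\sigma$ be the restriction of $\alpha Z\widehat v$ to $R_{t_*}(\sigma)$, projected onto the ball of radius $\ell$. Since $\widehat v$ is a function of $\Pi_{t_*}$, this defines a local estimator $y$. It satisfies $\mathbb E\|y\|^2\le C$, and it equals $\alpha Z\widehat v$ outside an event of exponentially small probability. Applying the definition of $\kappa_{t_*}$ to $d^{-\delta/18}y$ yields
$$\mathbb E\big[\alpha\langle Z\widehat v,u\rangle\big]\le Cd^{-\delta/18}.$$

By Bayes' rule, the vector
$$\zeta=(1+\lambda^2\|u\|^2)\theta-\lambda Z^\top u=\theta-\lambda W^\top u\tag{8}$$
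is, given $(Z,W',u)$, a centered Gaussian with covariance $(1+\lambda^2\|u\|^2)I/d$. Hence $\mathbb E|\langle\widehat v,\zeta\rangle|\le C/\sqrt d$, and
$$\mathbb E|\langle\widehat v,\theta\rangle|\le\lambda\,\mathbb E\big[\alpha\langle Z\widehat v,u\rangle\big]+\mathbb E|\langle\widehat v,\zeta\rangle|\le Cd^{-\delta/18}.\qquad∎$$

## 5 Conclusion

Even with a large eigengap, PCA requires reading the average data point $\Omega(\log d/\log\log d)$ times, unless the memory is nearly quadratic in the dimension.

Three questions remain open. The first is whether the factor $\log\log d$ can be removed. In our proof it arises only from counting signatures in (1). The second is whether the same bound holds for testing the operator norm, as it does in the query model of [SER17]. The third is whether an algorithm that reads single entries needs nearly $d^2\log d$ of them. In that setting the access pattern can encode the entire input, so a uniform bound like Proposition 4.3 is no longer available.

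## Appendix A: Proof of Lemma 4.1

Let $N=N_t(\sigma)$, $s=s_\sigma$ and $s^*=\lambda^2\|u_N\|^2$. Put $\nu=\lambda/(1+\lambda^2)$ and $\xi=u-\nu Z\theta$, and recall $\zeta$ from (8). Using $W_N^\top u_N=Z_N^\top u_N-\lambda\|u_N\|^2\theta$ and $\mu=\lambda\nu$, a direct expansion gives
$$\big((1+s)I-\mu Z_NZ_N^\top\big)u_N=\mu Z_NW_{N^c}^\top u_{N^c}+(1+s)\xi_N+\nu Z_N\zeta+(s-s^*)\nu Z_N\theta.\tag{9}$$

Let $\phi=Q_N(s)y^\sigma$ when the conditions in (4) hold, and $\phi=0$ otherwise. Take the inner product of (9) with $\phi$. The left side becomes $\langle y^\sigma,u\rangle$, except on an event of probability at most $e^{-cd}$ by Proposition 4.3. The first term on the right becomes $\sum_{j\notin N}u_j\langle w_j,p_\sigma\rangle$. The last term has expectation $O(\ell/d)$.

Consider the two middle terms. Given $(Z,W')$, the transcript and the view are fixed. So the vectors $(1+s)\phi$ and $Z_N^\top\phi$ each belong to a list, determined by $(Z,W')$, of at most $d^{5k+2}$ vectors of norm at most $C\ell$. Apart from the zero vector, the list is indexed by the values of $\alpha_\sigma$ and $s$.

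Given $(Z,W',u)$, the vector $\zeta$ is a centered Gaussian as described after (8). The bound on the expected maximum of Gaussian variables therefore gives
$$\mathbb E|\langle Z_N^\top\phi,\zeta\rangle|\le C\ell\sqrt{k\ell/d}=\widetilde O(d^{-\delta/6}).$$
Similarly, given $(Z,W',\theta)$, the vector $\xi^*=u-\lambda Z\theta/(1+\lambda^2\|\theta\|^2)$ is a centered Gaussian with covariance at most $I/d$. Also $\mathbb E\|\xi-\xi^*\|\le C/\sqrt d$. The term involving $\xi$ thus obeys the same bound, and
$$\mathbb E\langle y^\sigma,u\rangle=\sum_j\mathbb E\big[\mathbf 1\{j\notin N\}\,u_j\langle w_j,p_\sigma\rangle\big]+\widetilde O(d^{-\delta/6}).$$

For a fixed $j$, exchanging $w_j$ and $w_j'$ preserves the joint law and leaves $X$, $\Pi_t$ and $u$ unchanged. Since $y$ is in standard form, it also leaves $\mathbf 1\{j\notin N\}p_\sigma$ unchanged. We may therefore replace $w_j$ by $w_j'$. Finally, replacing $u$ by $\bar u$ on both sides costs $O(\ell/d)$. ∎

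## Appendix B: Proof of Lemma 4.2

For $t=0$ the class is deterministic, and its rows of $W'$ are centered and independent of $(\bar u,p)$. The expectation is then zero.

Let $t\ge1$, and work on the event $n\ge1$. Let $J=(j_1,\dots,j_k)$, and let $A,\mathcal H,\Phi$ be as in Lemma 3.2. Add the independent randomness of $p$ to $\mathcal H$, so that $p$ is $\mathcal H$-measurable.

Let $V$ be the view that appears in $\mathcal G_\sigma$. Let $\mathcal K\subseteq\mathcal H$ be generated by $n$, $J$, and $V$ with the rows $W'_A$ deleted. By Lemma 3.2, the law of $W'_A$ given $\mathcal H$ is $\mathcal K$-measurable. This holds for idle $\sigma$ too, since all of its blocks precede epoch $t$. Thus $\Phi$ is $\mathcal K$-measurable, and $W'_A$ is independent of $\mathcal H$ given $\mathcal K$. Consequently,
$$\Delta_r:=\bar u_{j_r}-\mathbb E[\bar u_{j_r}\mid V,n,J,\bar u_{j_1},\dots,\bar u_{j_{r-1}}]=\bar u_{j_r}-\mathbb E[\bar u_{j_r}\mid\mathcal K,\bar u_{j_1},\dots,\bar u_{j_{r-1}}].$$
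The $\Delta_r$ are $\mathcal H$-measurable and form a martingale difference sequence given $\mathcal K$. They are bounded by $2\ell/\sqrt d$, and $\Delta_r=0$ whenever $j_r$ repeats an earlier index. Therefore
$$\mathbb E\Big\|\sum_r\Delta_r\Phi_{j_r}\Big\|^2=\sum_r\mathbb E\big[\Delta_r^2\|\Phi_{j_r}\|^2\big]\le\frac{4\ell^2}d\,\mathbb E\|\Phi\|_F^2\le\frac{8\ell^2m(S+d)}{d^2}.\tag{10}$$

Given $(u,\theta,W,W')$, $p$ and $\alpha_\sigma^*$, the index $j_\rho$ is uniform on $R$. Since $n$ is part of $\alpha_\sigma^*$, Bayes' rule gives $\mathbb E[\bar u_{j_\rho}\mid\mathcal G_\sigma,j_\rho]=F^\sigma_{j_\rho}$. That is, $\Delta_\rho=\bar u_{j_\rho}-f_{j_\rho}$. Averaging over $\rho$ and then conditioning on $\mathcal H$,
$$\mathbb E\sum_{j\in R}(\bar u_j-f_j)\langle w_j',p\rangle=\mathbb E\Big[\frac nk\sum_r\Delta_r\langle w'_{j_r},p\rangle\Big]=\mathbb E\Big[\frac nk\Big\langle\sum_r\Delta_r\Phi_{j_r},\,p\Big\rangle\Big].$$
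By (10), this is $\widetilde O(\sqrt{S+d}/k)=\widetilde O(d^{-\delta/6})$. ∎

## Appendix C: Proof of Proposition 4.3

In this appendix, $C$ and $c$ do not depend on $\beta_0$, which is chosen small at the end. Put $\psi=\sqrt{\beta_0\log(e/\beta_0)}$. For a matrix $\Xi$, let $\|\Xi\|_{\rm sub}$ be the largest norm of a submatrix with at most $\beta_0d$ rows and at most $\beta_0d$ columns.

We condition on $\theta$ and assume $\|\theta\|\le2$, which fails with exponentially small probability. By (G1) and a union bound, outside an event of exponentially small probability, all sets with $|N|\le2\beta_0d$ satisfy $\|u_N\|\le C\psi$ and $\|W_N\|\le1+C\psi$. This proves the first assertion when $\beta_0$ is small. In particular, the event
$$\Omega_0=\big\{\|Z\|\le C,\ \ \|W'\|\le3,\ \ \|Z_N\|^2\le1+s_0\text{ for all }|N|\le2\beta_0d\big\}$$
fails with exponentially small probability.

The second assertion concerns only $\omega=(Z,W')$. The rows of $Z$ are independent $\mathcal N(0,\Theta/d)$ vectors, where $\Theta=I+\lambda^2\theta\theta^\top$. Hence (G2) holds for $\omega$, with failure probability $e^{-cdr^2}$.

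Let $\mathcal R$ be the matrix whose $i$-th row is $e_i^\top Q_{N_i}(s(i))$. Then $\mathcal T$ is obtained from $\mu\mathcal RZW'^\top$ by setting some entries to zero. In Sections C.1 to C.3 we fix $H$ and give all rows one complex shift $s$ with $|s|=2s_0$. At most $d^d$ patterns remain.

### C.1 Eliminating $H$

Let $U=[d]\setminus H$, and define
$$\Sigma=\big((1+s)I-\mu Z_H^\top Z_H\big)^{-1},\qquad \tau=\frac{\operatorname{tr}(\Theta\Sigma)}d,\qquad D=(I-\mu\tau P_U)^{-1}.$$
These depend only on $Z_H$. When $\|Z_H\|^2\le1+s_0$, we have $\|\Sigma\|\le1/s_0$. Since $\Sigma-(1+s)^{-1}I$ has rank at most $\beta_0d$, we also have $\tau=(1+s)^{-1}+O(\beta_0+1/d)$. As $|1-\mu/(1+s)|\ge s_0$, it follows that $\|D\|\le C$ for small $\beta_0$.

Set
$$\Gamma=\mu D(Z\Sigma Z^\top-\tau I)P_U,\qquad \Gamma'=\mu DZ\Sigma W'^\top P_U,\qquad \mathcal E=\frac{D(I+\mu Z\Sigma Z^\top P_H)}{1+s}.$$
All three have norm at most $C$ on $\Omega_0$. The identity $I+\mu\Sigma Z_H^\top Z_H=(1+s)\Sigma$ gives
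$$\mathcal EZ=DZ\Sigma,\qquad \mathcal E\big((1+s)I-\mu ZZ^\top\big)=I-\Gamma.$$

Given a pattern, let $\operatorname{mask}(\Xi)$ keep the entries $(i,j)$ of $\Xi$ with $j\in K_i$ and set the others to zero. At most $d/\ell^{12}$ entries are kept in each row and each column. Let $\mathcal A$ be the matrix whose $i$-th row is supported on $K=K_i$ and equals
$$\mathcal A_i=\Gamma_{iK}(I-\Gamma_{KK})^{-1}.$$
These inverses exist on the event $\Omega$ of Section C.2.

The row vector $(e_i^\top+\mathcal A_i)\mathcal E$ is supported on $N_i$, and $(e_i^\top+\mathcal A_i)(I-\Gamma)$ agrees with $e_i^\top$ on $N_i$. These two properties characterize the $i$-th row of $\mathcal R$. Hence
$$\mathcal R=(I+\mathcal A)\mathcal E,\qquad \mathcal T=\Gamma'+\mathcal A\Gamma'-\operatorname{mask}(\Gamma')-\operatorname{mask}(\mathcal A\Gamma').\tag{11}$$

### C.2 Masked Matrices

For every fixed real matrix $\Psi$ and $\Xi\in\{\Gamma,\Gamma'\}$,
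$$\mathbb P\big[\Omega_0\text{ and }|\langle\Psi,\Xi\rangle|>r\|\Psi\|_F\big]\le Ce^{-cd\min\{r,r^2\}}.\tag{12}$$
For $\Gamma'$, condition on $Z$. The inner product is then a centered Gaussian with variance at most $C\|\Psi\|_F^2/d$. For $\Gamma$, condition on $Z_H$. The rows in $H$ contribute a Gaussian of the same kind. The rows in $U$ contribute a centered quadratic form in standard Gaussians, whose matrix has Frobenius norm at most $C\|\Psi\|_F/\sqrt d$ and operator norm at most $C\|\Psi\|_F/d$. The Hanson-Wright inequality, applied to real and imaginary parts, gives (12).

We treat large and small coordinates of test vectors separately, in the spirit of [FKS89]. A *grid vector* is a point of the unit ball with entries in $d^{-1}\mathbb Z$. It is *flat* if its entries are at most $\ell^3/\sqrt d$ in absolute value, and *thin* if at most $d/\ell^6$ of them are nonzero. Every grid vector is the sum of a flat one and a thin one. So for any complex matrix,
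$$\|\Xi\|\le C\max|v^\top\Xi v'|,\tag{13}$$
where the maximum is over pairs of grid vectors of the following two kinds.

- **One vector is flat.** There are at most $e^{Cd\ell}$ such pairs, and $\|\operatorname{mask}(vv'^\top)\|_F\le\ell^{-3}$ for every pattern.
- **Both vectors are thin.** There are at most $e^{Cd/\ell^5}$ such pairs. The matrix $\operatorname{mask}(vv'^\top)$ depends on the pattern only through the signatures on the two supports. So it takes at most $e^{Cd/\ell^5}$ values over all pairs and all patterns.

Apply (12) to $\Psi=\operatorname{mask}(vv'^\top)$, with $r=C\ell$ for the first kind and $r=C\ell^{-5/2}$ for the second. Apply it also to $\Psi=vv'^\top$ for thin pairs. By a union bound, outside an event of probability $O(d^{-3})$, the following hold for all patterns and all $i$:
$$\|\operatorname{mask}(\Gamma)\|,\ \ \|\Gamma_{K_iK_i}\|,\ \ \|\Gamma_{iK_i}\|\ \le\ C\ell^{-2},\tag{14}$$
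$$\|\operatorname{mask}(\Gamma')\|\le C\ell^{-2}.\tag{15}$$
Let $\Omega$ be the part of $\Omega_0$ on which (14) holds.

### C.3 Bounding $\mathcal A$

Take $\omega,\omega^0\in\Omega$, and mark quantities evaluated at $\omega^0$ with a superscript. Let $\|\omega-\omega^0\|$ denote their Euclidean distance. The resolvent identity gives $\|\Sigma-\Sigma^0\|_F\le C\|\omega-\omega^0\|$. Hence $|\tau-\tau^0|\le C\|\omega-\omega^0\|/\sqrt d$ and $\|\Gamma-\Gamma^0\|_F\le C\|\omega-\omega^0\|$.

With $K=K_i$, we have
$$(\mathcal A_i-\mathcal A_i^0)(I-\Gamma_{KK})=\big[(e_i^\top+\mathcal A_i^0)(\Gamma-\Gamma^0)\big]_K.$$
Sum the squared norms over $i$. Since the roles of $\omega$ and $\omega^0$ can be exchanged, we obtain
$$\|\mathcal A-\mathcal A^0\|_F\le C\big(1+\min\{\|\mathcal A\|,\|\mathcal A^0\|\}\big)\|\omega-\omega^0\|.\tag{16}$$

**One pattern.** Fix a pattern. On $\Omega$, all entries of $\mathcal A$ are at most $C\ell^{-2}$ in absolute value. Let $O$ be a diagonal matrix of independent random signs. The map $Z\mapsto OZ$ preserves the law of $\omega$ and the set $\Omega$, and it sends $\mathcal A$ to $O\mathcal AO$. Moreover,
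$$\mathbb E_O|v^\top O\mathcal AOv'|^2\le3\max_{i,j}|\mathcal A_{ij}|^2.$$
By Chebyshev's inequality, for each pair $(v,v')$ the set
$$\Omega_{v,v'}=\{\omega\in\Omega:|v^\top\mathcal Av'|\le C\ell^{-2}\}$$
has probability at least $1/2$.

By (G2), with probability $1-o(1)$, the point $\omega$ is within $C\sqrt\ell$ of $\Omega_{v,v'}$ for every pair of the first kind, and within $C\ell^{-5/2}$ for every pair of the second kind. Since $\mathcal A=\operatorname{mask}(\mathcal A)$,
$$|v^\top(\mathcal A-\mathcal A^0)v'|\le\|\operatorname{mask}(vv'^\top)\|_F\,\|\mathcal A-\mathcal A^0\|_F.$$
For such $\omega\in\Omega$, (13) and (16) give $\|\mathcal A\|\le C\ell^{-2}+C\ell^{-5/2}(1+\|\mathcal A\|)$. Therefore the set $\{\omega\in\Omega:\|\mathcal A\|\le C\ell^{-2}\}$ has probability at least $1/2$.

**All patterns.** Apply (G2) to these sets and take a union bound over the $d^d$ patterns. With probability at least $1-e^{-d}$, every pattern has a point $\omega^0\in\Omega$ with $\|\mathcal A^0\|\le C\ell^{-2}$ and $\|\omega-\omega^0\|\le C\sqrt\ell$.

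Suppose also that $\omega\in\Omega$. The matrix $\mathcal B=\mathcal A-\operatorname{mask}(\Gamma)$ has rows $\mathcal A_i\Gamma_{KK}$, so
$$\mathcal B_i-\mathcal B_i^0=(\mathcal A_i-\mathcal A_i^0)\Gamma_{KK}+\big[\mathcal A_i^0(\Gamma-\Gamma^0)\big]_K.$$
By (14) and (16), $\|\mathcal B-\mathcal B^0\|_F\le C\ell^{-2}\sqrt\ell$. Both $\mathcal B^0$ and $\operatorname{mask}(\Gamma)$ have norm at most $C\ell^{-2}$. Hence
$$\|\mathcal A\|\le C\ell^{-3/2}\quad\text{for all patterns.}\tag{17}$$

Now condition on $Z$, which determines $\mathcal A$. The variable $v^\top\operatorname{mask}(\mathcal A\Gamma')v'$ is a centered Gaussian with variance at most $C\|\mathcal A\|^2/d$. A union bound over pairs and patterns gives
$$\|\operatorname{mask}(\mathcal A\Gamma')\|\le C\sqrt\ell\,\|\mathcal A\|\le C/\ell.$$
Next apply (12) to $1/4$-nets of the unit spheres on all supports of size $\lfloor\beta_0d\rfloor$. There are at most $e^{C\psi^2d}$ pairs of net points, so $\|\Gamma'\|_{\rm sub}\le C\psi$. Both estimates fail with exponentially small probability.

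Combine these bounds with (11), (15) and (17). For fixed $H$ and $s$, with probability at least $1-d^{-2}$, all patterns satisfy
$$\|\mathcal R\|\le C,\qquad \|\mathcal T\|\le C,\qquad \|\mathcal T\|_{\rm sub}\le C\psi.\tag{18}$$

### C.4 All Shifts and All Sets $H$

Keep $H$ fixed, and write $\mathcal R(s),\mathcal T(s)$ for the matrices with common shift $s$. On $\Omega_0$ they are analytic for $|s|\le2s_0$. Their rows have norm at most $C$, so the matrices have norm at most $C\sqrt d$. For shifts $s(i)\in[0,s_0]$, Cauchy's formula gives
$$\mathcal T=\operatorname*{avg}_{|s|=2s_0}\ \operatorname{diag}\Big(\frac s{s-s(i)}\Big)\,\mathcal T(s),$$
and likewise for $\mathcal R$. The diagonal factor has norm at most $2$.

By Markov's inequality, with probability at least $1-1/d$, (18) fails on at most a $1/d$ fraction of the circle. That part contributes $o(1)$ to the average. So there is a set $\Omega_H\subseteq\Omega_0$, of probability at least $1/2$, on which (18) holds with a larger $C$ for all patterns with this $H$ and all shifts in $[0,s_0]$.

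There are at most $e^{\psi^2d}$ choices of $H$. By (G2), with probability at least $1-e^{-\psi^2d}$, every $H$ has a point $\omega^0\in\Omega_H$ within distance $C\psi$ of $\omega$. If also $\omega\in\Omega_0$, then
$$\mathcal R_i-\mathcal R_i^0=\mu\big[\mathcal R_i^0(ZZ^\top-Z^0Z^{0\top})\big]_{N_i}\,Q_{N_i}(s(i)).$$
Summing squared norms over $i$ gives $\|\mathcal R-\mathcal R^0\|_F\le C\|\mathcal R^0\|\,\|\omega-\omega^0\|\le C\psi$. Setting entries to zero does not increase the Frobenius norm, so
$$\|\mathcal T-\mathcal T^0\|_F\le\big\|\mathcal RZW'^\top-\mathcal R^0Z^0(W'^0)^\top\big\|_F\le C\psi.$$

Thus, outside an event of exponentially small probability, $\|\mathcal T\|\le C$ and $\|\mathcal T\|_{\rm sub}\le C\psi$ for all patterns and all shifts. Choosing $\beta_0$ so small that $C\psi\le1/2$ completes the proof. ∎
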